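# On convex regression estimators and optimal grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of a convex regression function of $d\ge2$ variables can be made convex using only its values on a grid of $N$ points. We show that, for a suitable grid, the convex envelope adds an $L^p$ error of order $N^{-2/d}$ if $p<d$ and of order $N^{-1/d-1/p}$ if $p>d$. No grid and no method do better, and for finite $p$ no Lipschitz condition is needed. In general these orders were known only up to logarithmic factors, even for exact data. A second convex estimator has the same discretization error and requires the initial estimator to be accurate only on average. For $p=d$ we prove that the order $N^{-2/d}$ is attainable if and only if Danzer's problem has a positive answer.

## 1. Introduction

Consider observations
$$Y_i=f(X_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$
where the $X_i$ lie in a convex body $Q\subset\mathbb R^d$, the $e_i$ are errors, and $f$ is known to be convex. Cost functions and Pareto surfaces are common examples. In such problems the estimate should be convex too.

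For a polyhedron $Q$, Aguilera, Forzani and Morin (2010) proposed to evaluate an arbitrary estimator $f_n$ on a finite grid and to take the convex envelope $f_n^c$ of these values. Suppose that $f$ is $L$-Lipschitz, that $|f_n-f|\le\varepsilon_n$ on the grid, and that each point of $Q$ is a convex combination of grid points within distance $\delta_n$. Their main result (Theorem 3) states that
$$-\varepsilon_n\le f_n^c-f\le\varepsilon_n+L\delta_n .\tag{2}$$
With $N$ grid points, the last term is at best of order $N^{-1/d}$.

We improve both terms on the right of (2). For $d\ge 2$ put
$$\rho_p(N)=\begin{cases}N^{-2/d}&\text{if }1\le p<d,\\ (\log N/N)^{2/d}&\text{if }p=d,\\ N^{-1/d-1/p}&\text{if }d<p\le\infty.\end{cases}$$
We construct one grid of at most $N$ points on which, for every $p$,
$$\|f_n^c-f\|_p\le\varepsilon_n+CL\rho_p(N).$$
The case $p=\infty$ has the order of (2). For finite $p$ the order is better, and $L$ may be replaced by the oscillation of $f$, so that every convex function on $Q$ is covered. If a penalized fit is used in place of the envelope, the maximal error $\varepsilon_n$ may be replaced by a multiple of the $p$-th mean of the errors, and $Q$ may be any convex body.

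For $p\ne d$ the order $\rho_p(N)$ is optimal among all grids and all methods. This closes, for these exponents, the logarithmic gap in the recent results of Bonito et al. (2026). For $p=d$ we do not obtain an explicit exact order. We show instead that removing the logarithm there is equivalent to solving Danzer's problem in the affirmative.

Section 2 discusses earlier work. In Section 3 we construct the grid and prove the error estimates, the main one being Theorem 8. Section 4 contains the lower bounds and the case $p=d$.

## 2. The convexification step: review of the literature

Much of the statistical work on (1) concerns the risk as a function of $n$. Seijo and Sen (2011) proved that least squares is consistent, and Han and Wellner (2016) studied minimax rates. Kur et al. (2020) showed that least squares is suboptimal for $d\ge5$, and Kur and Putterman (2022) gave a nearly optimal polynomial time estimator. Our subject is a different one: what is lost when an arbitrary estimator is made convex from finitely many of its values. Without discretization, the envelope loses nothing in the uniform norm (Chen et al., 2018).

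The closest work is that of Bonito et al. (2026), who study the recovery of Lipschitz or bounded convex functions on a cube from $N$ exact values. They show that the best $L^p$ error for tensor product grids has order $N^{-(1+1/p)/d}$. For arbitrary grids they prove the lower bound $cN^{-\min\{2/d,\,1/d+1/p\}}$ and attain it up to logarithmic factors, and exactly when $d=1$, $p=1$ or, in the Lipschitz case, $p=\infty$. The exponents in $\rho_p$, and the change of regime at $p=d$, are therefore theirs.

Our main tool, Theorem 4, compares continuous and discrete norms of differences of convex functions. For $p=2$, $d\ge5$ and random points, such an inequality follows from the entropy bound of Bronshtein (1976); see Kur and Putterman (2022, Lemma 7). That kind of argument is suited to $p<d/2$. Ours is geometric and covers all $p$.

Several of our devices have precedents. Lemma 3 is related to the cap coverings of Bárány and Larman (1988). The idea of counting caps by packing polar bodies is due to Arya et al. (2019), who treat caps of a single width; we need all widths at once. Random sets meeting all convex sets of volume $C\log N/N$ come from the theory of $\varepsilon$-nets (Haussler and Welzl, 1987). Repairing a random sample to save a logarithm is in the spirit of Chazelle and Friedman (1990).

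Finally, Danzer's problem asks for a subset of $\mathbb R^d$ that meets every convex set of volume one and has $O(R^d)$ points in the ball of radius $R$ about the origin. To our knowledge it is open for every $d\ge2$; see Solomon and Weiss (2014) and Adiceam (2020).

## 3. Two convex estimators and their convergence

From now on $d\ge2$, and $Q$ is compact and convex with nonempty interior. After a change of scale and origin, $Q\subset[0,1]^d$. We write $|A|$ for the volume of $A$. For a finite set $\mathcal M$,
$$\|u\|_p^p=\frac1{|Q|}\int_Q|u|^p,\qquad \|u\|_{p,\mathcal M}^p=\frac1{\#\mathcal M}\sum_{x\in\mathcal M}|u(x)|^p,$$
with suprema when $p=\infty$. The positive constants $C$ and $c$ depend only on $Q$ and, in estimates involving $p$, on $p$.

The shortest semiaxis of an ellipsoid $T$ is denoted by $w(T)$. By John's theorem, every convex body $S$ satisfies $o+E\subset S\subset o+dE$ for some point $o$ and some ellipsoid $E$ centered at the origin. For the polar $E^\circ=\{\eta:\eta\cdot y\le1\text{ for all }y\in E\}$, the product $|E|\,|E^\circ|$ depends only on $d$.

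### 3.1. The grid of points

**Lemma 1.** *An ellipsoid $T$ with $w(T)\ge w$ contains a simplex of volume at least $(4d)^{-d}|T|$ with vertices in $\frac{w}{2d^2}\mathbb Z^d$.*

*Proof.* Write $T=o+E$. An affine image of a regular simplex lies between $o+\frac1{2d}E$ and $o+\frac12E$. Move its vertices to nearest lattice points. Each moves by at most $w/(4d)$, hence by a vector of $\frac1{4d}E$. The new simplex lies in $T$, and a comparison of support functions shows that it contains $o+\frac1{4d}E$. ∎

The next lemma gives a grid in which only very thin sets can be both large and poorly sampled.

**Lemma 2.** *There is $\beta=\beta(d)$ with the following property. For each integer $m\ge2$, with $h=m^{-1/d}$, there is a set $\mathcal P_m\subset Q$ such that $m\le\#\mathcal P_m\le Cm$ and every ellipsoid $T\subset Q$ with*
$$m|T|\ge\beta\log\bigl(2+h/w(T)\bigr)\tag{3}$$
*contains at least $cm|T|$ points of $\mathcal P_m$.*

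*Proof.* We work in $Q'=h^{-1}Q$, which lies in a cube of volume $m$. Put $b=2d^2+d$. For each integer $K\ge2$, let $\mathcal F_K$ be the family of simplices in $Q'$ with vertices in $(2d^2K)^{-1}\mathbb Z^d$, diameter at most $2K$, and volume at least $16(b+2)\log K$. There are at most $CmK^d$ choices for the first vertex and $CK^{2d}$ for each of the others. Hence $\#\mathcal F_K\le CmK^b$.

Take a Poisson process of intensity one in $Q'$. A simplex of $\mathcal F_K$ of volume $v$ receives fewer than $v/2$ points with probability at most $e^{-v/8}$. Whenever this happens, add $\lceil v/2\rceil$ points to it. Since $ve^{-v/8}\le16e^{-v/16}\le16K^{-b-2}$, the expected total number of points is at most
$$m+Cm\sum_{K\ge2}K^{-2}\le Cm .$$
Fix a realization with at most $Cm$ points, and add arbitrary points if there are fewer than $m$.

Now let $T\subset Q'$ be an ellipsoid with shortest semiaxis $w$ and volume $V\ge\beta\log(2+1/w)$. Its longest semiaxis is at most $CVw^{1-d}$. If $K\ge2$ is the least integer such that all its semiaxes lie in $[1/K,K]$, then
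$$\log K\le C\log(2+1/w)+C\log(2+V)\le CV/\beta+C\log(2+V).$$
As $V\ge\beta\log2$, a large enough $\beta$ gives $16(b+2)\log K\le(4d)^{-d}V$. By Lemma 1, $T$ contains a simplex of $\mathcal F_K$ of volume at least $(4d)^{-d}V$, and hence at least $cV$ points. Scaling by $h$ finishes the proof. ∎

### 3.2. A sampling inequality

We first describe the set where one convex function exceeds another.

**Lemma 3.** *Let $f$ be convex and $1$-Lipschitz on $Q$, and let $g$ be the maximum of finitely many $1$-Lipschitz affine functions. Suppose that $u=(g-f)_+\le4\sqrt d$. Then there are finitely many ellipsoids $T_i\subset Q$ and numbers $\tau_i>0$ such that, with $I_t=\{i:t/2<\tau_i\le t\}$:*

(i) *$\tau_i\le Cw(T_i)$, and $u\ge\tau_i/2$ on $T_i$;*

(ii) *$\sum_i\tau_i^d/|T_i|\le C$;*

(iii) *$\int_Qu^p\le C\sum_i\tau_i^p|T_i|$ for $1\le p<\infty$;*

(iv) *for every $t>0$, no point lies in more than $C$ of the sets $T_i$, $i\in I_t$;*

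(v) *for all $t,r>0$, $\ \sum_{i\in I_t,\ w(T_i)\le r}|T_i|\le C(r+r^2/t)$.*

*Proof.* Consider those affine functions $\ell$ defining $g$ for which $\tau=\max_Q(\ell-f)$ is positive. For each of them, let $z$ be a point where this maximum is attained, and put
$$\xi=\nabla\ell,\qquad\phi=f-\ell+\tau,\qquad S=\{y\in Q:\phi(y)\le\tau\}.$$
The function $\phi$ is convex, nonnegative and $2$-Lipschitz on $Q$, and $\phi(z)=0$. So $S$ contains $z+\frac{\tau}{4\sqrt d}(Q-z)$, and therefore a ball of radius $c\tau$. Choose $o$ and $E$ with $o+E\subset S\subset o+dE$. Then $w(E)\ge c\tau$. Define
$$T=\tfrac12(z+o)+\tfrac14E,\qquad D=\xi+\frac{\tau}{8d}E^\circ .$$
By convexity,
$$T+\tfrac14E=\tfrac12z+\tfrac12(o+E)\subset\{y\in Q:\phi(y)\le\tau/2\}.\tag{4}$$

Go through the functions $\ell$ in order of decreasing $\tau$. Keep a function if its set $D$ is disjoint from those of the functions already kept, and index the kept ones by $i$. Property (i) follows from $w(E)\ge c\tau$ and (4). The disjoint sets $D_i$ lie in a fixed ball of radius $C$, and $|D_i|=c\tau_i^d/|T_i|$. This proves (ii).

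For (iii), we claim that for any two of the functions, kept or not,
$$D_1\cap D_2\ne\emptyset\ \text{ and }\ \tau_2\le\tau_1\quad\Longrightarrow\quad S_2\subset z_1+2(S_1-z_1).\tag{5}$$
Take $\zeta\in D_1\cap D_2$ and put $\psi_j(y)=\phi_j(y)-(\zeta-\xi_j)\cdot(y-z_j)$ for $j=1,2$. The difference $\psi_1-\psi_2$ is constant. If $y\in S_j$, then $y-z_j\in2dE_j$, so $|(\zeta-\xi_j)\cdot(y-z_j)|\le\tau_j/4$ and
$$-\tau_j/4\le\psi_j(y)\le5\tau_j/4 .$$
If $y\in Q\setminus S_j$, write $y=z_j+s(y'-z_j)$ with $s>1$ and $\phi_j(y')=\tau_j$. Convexity gives $\phi_j(y)\ge s\tau_j$, so $\psi_j(y)\ge3s\tau_j/4$. In particular $\psi_2\ge-\tau_2/4$ on all of $Q$. Thus for $y\in S_2$,
$$\psi_1(y)=\psi_1(y)-\psi_1(z_1)=\psi_2(y)-\psi_2(z_1)\le3\tau_2/2\le3\tau_1/2 .$$
Either $y\in S_1$, or its factor $s$ relative to $S_1$ is at most $2$. This proves (5).

If $u(x)>0$, choose $\ell$ with $\ell(x)=g(x)$. Then $x\in S$ and $u(x)\le\tau$. By the selection rule and (5), there is an $i$ with $u(x)\le\tau_i$ and $x\in z_i+2(S_i-z_i)$. This last set has volume at most $(8d)^d|T_i|$, and (iii) follows.

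For (iv), let $i,j\in I_t$, $y\in T_i\cap T_j$ and $v\in\frac14E_i$. By (4), $y\pm v\in Q$ and $\phi_i(y\pm v)\le\tau_i/2$. Since $\phi_j-\phi_i$ is affine,
$$\phi_j(y+v)+\phi_j(y-v)=2\phi_j(y)+\phi_i(y+v)+\phi_i(y-v)-2\phi_i(y)\le\tau_j+\tau_i .\tag{6}$$
Hence $\phi_j(y\pm v)\le3\tau_j$, and by convexity $\phi_j(y\pm v/5)\le\frac25\tau_j+\frac35\tau_j=\tau_j$. So $y\pm v/5\in o_j+dE_j$, which gives $E_i\subset20dE_j$. By symmetry, $E_j\subset20dE_i$. Also, by (6),
$$2|(\xi_i-\xi_j)\cdot v|\le|\phi_j(y+v)-\phi_j(y-v)|+|\phi_i(y+v)-\phi_i(y-v)|\le5t/2,$$
so that $\xi_j\in\xi_i+5tE_i^\circ$. It follows that $D_j\subset\xi_i+8tE_i^\circ$ and $|D_j|\ge ct^d|E_i^\circ|$. The $D_j$ are disjoint, so for fixed $y$ and $i$ there are at most $C$ such $j$.

For (v), extend $f$ to the convex $1$-Lipschitz function $x\mapsto\min_{y\in Q}(f(y)+|x-y|)$ on $\mathbb R^d$. Put $s=9d^2r$ and, with $\mathbf e_k$ the coordinate vectors,
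$$\Delta_k(x)=f(x+s\mathbf e_k)+f(x-s\mathbf e_k)-2f(x)\ge0 .$$
The integral in the $k$-th variable telescopes, and gives $\int_{[0,1]^d}\Delta_k\le2s^2$.

Let $i\in I_t$ with $w(T_i)\le r$, and let $x\in T_i$ be at distance at least $s$ from $\partial Q$. Suppose that for every $k$ one of the points $x\pm s\mathbf e_k$ were in $S_i$. Then $S_i$ would contain a simplex of inradius $s/(d+\sqrt d)>4dr$, which is impossible because $w(dE_i)\le4dr$. So for some $k$ both values $\phi_i(x\pm s\mathbf e_k)$ exceed $\tau_i$, and then $\Delta_k(x)>\tau_i>t/2$. By Markov's inequality, the union of these sets $T_i$ has volume at most $Cs+4ds^2/t$. Now (v) follows from (iv). ∎

**Theorem 4.** *For all convex $L$-Lipschitz functions $f,g$ on $Q$ and all $1\le p\le\infty$,*
$$\|f-g\|_p\le C\bigl(\|f-g\|_{p,\mathcal P_m}+L\rho_p(m)\bigr).$$

*Proof.* We may take $L=1$. Lemma 2, applied to balls, shows that every point of $Q$ is within $Ch$ of $\mathcal P_m$. This settles $p=\infty$.

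Let $p<\infty$. By symmetry it suffices to estimate $u=(g-f)_+$. The function $g$ is a uniform limit of finite maxima of its supporting affine functions at interior points, so we may assume that it is such a maximum. If $\max u>4\sqrt d$, then $\min u\ge\frac12\max u$ and there is nothing to prove. Otherwise Lemma 3 applies, and we must bound $\sum_i\tau_i^p|T_i|$. Call $i$ *rich* if $T_i$ satisfies (3), and *poor* otherwise.

If $y\in T_i$, then $\tau_i\le2u(y)$. Applying (iv) with $t=2^{1-k}u(y)$, $k\ge0$, gives $\sum_{i:\,y\in T_i}\tau_i^p\le Cu(y)^p$. Therefore, by Lemma 2,
$$\sum_{i\text{ rich}}\tau_i^p|T_i|\le\frac Cm\sum_{y\in\mathcal P_m}\ \sum_{i:\,y\in T_i}\tau_i^p\le C\|u\|_{p,\mathcal P_m}^p .$$

For a poor index, with $w_i=w(T_i)$,
$$cw_i^d\le|T_i|\le\beta m^{-1}\log(2+h/w_i).\tag{7}$$
In particular $w_i\le Ch$. It remains to show that the poor indices contribute at most $C\rho_p(m)^p$.

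*Case $p>d$.* By (ii), (i) and (7), their contribution is at most
$$C\max_{i\text{ poor}}\tau_i^{p-d}|T_i|^2\le Cm^{-2}\sup_{0<w\le Ch}w^{p-d}\log^2(2+h/w)\le Ch^{p+d}=C\rho_p(m)^p .$$

In the other two cases we may discard the indices with $\tau_i\le h^2$. By (iv), they contribute at most $C\sum_{k\ge0}(2^{-k}h^2)^p\le Ch^{2p}$.

*Case $p=d$.* The remaining poor indices have $w_i\ge ch^2$, so $|T_i|\le C\log m/m$ by (7). By (ii), they contribute at most $C(\log m/m)^2$.

*Case $p<d$.* For $k\ge1$, put $t=2^kh^2$ and $r=2^{-kd}h$. By (v), the volumes $|T_i|$ with $i\in I_t$ and $w_i\le r$ add up to at most $C2^{-kd}$. The other poor indices in $I_t$ have $|T_i|\le Ck/m$ by (7). By (ii), their volumes add up to at most
$$\frac{Ck^2}{m^2}\sum_{i\in I_t}\frac1{|T_i|}\le\frac{Ck^2}{m^2t^d}=Ck^22^{-kd}.$$
The total contribution is therefore at most $Ch^{2p}\sum_{k\ge1}k^22^{k(p-d)}\le C\rho_p(m)^p$. ∎

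### 3.3. Error estimates

For a finite set $\mathcal M$, a function $\psi$ on $\mathcal M$ and a point $x$ in the convex hull of $\mathcal M$, put
$$\psi^{\mathcal M}(x)=\min\Bigl\{\sum_k\lambda_k\psi(x_k):\ x_k\in\mathcal M,\ \lambda_k\ge0,\ \sum_k\lambda_k=1,\ \sum_k\lambda_kx_k=x\Bigr\}.\tag{8}$$
This is the convex envelope, that is, the largest convex function not exceeding $\psi$ on $\mathcal M$. If $f$ is convex, then $f^{\mathcal M}\ge f$, with equality on $\mathcal M$. Adding points to $\mathcal M$ can only decrease $f^{\mathcal M}$.

To apply Theorem 4 we need to control the slope of the envelope; see Laraki (2004) for the analogous question without a grid. Call a nonempty finite subset of $[0,1]^d$ *saturated* if it is closed under replacing any coordinate by $0$ or by $1$. Saturating a set multiplies its size by at most $3^d$.

**Lemma 5.** *If $\mathcal M$ is saturated and $f$ is $L$-Lipschitz, then $f^{\mathcal M}$ is $\sqrt d\,L$-Lipschitz on $[0,1]^d$.*

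*Proof.* Let $x=\sum_k\lambda_kx_k$ attain the minimum in (8). Denote coordinates by superscripts, and let $\pi$ set the $j$-th coordinate to $0$. For $0<s\le x^j$ and $\theta=s/x^j$,
$$x-s\mathbf e_j=\sum_k\lambda_k\bigl((1-\theta)x_k+\theta\pi x_k\bigr).$$
Hence $f^{\mathcal M}(x-s\mathbf e_j)\le f^{\mathcal M}(x)+L\theta\sum_k\lambda_kx_k^j=f^{\mathcal M}(x)+Ls$. The opposite face gives the same bound for $x+s\mathbf e_j$. So $f^{\mathcal M}$ is $L$-Lipschitz in each variable. ∎

A real valued convex function $f$ on a compact polyhedron is bounded. We write $\omega(f)=\sup f-\inf f$. As in Bonito et al. (2026), we handle such functions by refining the grid near the boundary.

**Lemma 6.** *Let $Q$ be a polyhedron and $m\ge2$. There is a set $\mathcal G_m$ of at most $Cm$ points, with convex hull $Q$ and independent of $p$, such that for every convex $f$*
$$\|f^{\mathcal G_m}-f\|_p\le C\omega(f)\rho_p(m),\qquad1\le p<\infty .$$
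*If $f$ is $L$-Lipschitz, then $\|f^{\mathcal G_m}-f\|_p\le CL\rho_p(m)$ for $1\le p\le\infty$.*

*Proof.* First let $Q=[0,1]^d$, and let $\mathcal P_m^*$ be the saturation of $\mathcal P_m$. By Lemma 5 and Theorem 4, the Lipschitz estimate holds for $\mathcal P_m^*$, and hence for every larger grid.

Cover $(0,1)$ by the intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their reflections about $1/2$. For a product $B$ of such intervals, with indices $k_1,\dots,k_d$, put $\kappa_B=\prod_jk_j^2$ and $m_B=\lfloor m/\kappa_B\rfloor$. Let $\mathcal G_m$ consist of $\mathcal P_m^*$ and of a rescaled copy of $\mathcal P_{m_B}^*$ in each $B$ with $m_B\ge2$. Since $\sum_B1/\kappa_B<\infty$, it has at most $Cm$ points.

The distance from each interval to $\{0,1\}$ is at least its length. By convexity, when $B$ is rescaled to the unit cube, $f$ becomes $\omega(f)$-Lipschitz in each variable. If $m_B\ge2$, the Lipschitz estimate gives
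$$\int_B(f^{\mathcal G_m}-f)^p\le C|B|\bigl(\omega(f)\,\kappa_B^{2/d}\rho_p(m)\bigr)^p .$$
If $m_B<2$ the same bound holds, because $0\le f^{\mathcal G_m}-f\le\omega(f)$ and $\kappa_B^{2/d}\rho_p(m)\ge c$. As $\sum_B|B|\kappa_B^{2p/d}<\infty$, the case of the cube is proved.

A general polyhedron is a finite union of parallelepipeds contained in it. It is enough to check this for a simplex, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Given a point $x$, choose $j$ with $\lambda_j(x)\ge1/(d+1)$. The conditions
$$0\le\lambda_k\le\lambda_k(x)+\frac1{d(d+1)},\qquad k\ne j,$$
define a parallelepiped that lies in the simplex and is a relative neighborhood of $x$. Compactness gives a finite cover. Now place an affine copy of the grid for the cube in each parallelepiped, and take the union. ∎

The whole construction is as follows.

**Procedure 7.** Fix $p$ and a number of points $N\ge N_0(Q)$.

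*Step 1. (Smoothing)* Compute any estimator $f_n$ of $f$.

*Step 2. (Grid)* Let $\mathcal M_n=\mathcal P_m\cup\mathcal G_m$ if $Q$ is a polyhedron, and $\mathcal M_n=\mathcal P_m$ otherwise. Here $m=\lfloor c_0N\rfloor\ge2$, with $c_0=c_0(Q)$ so small that $\#\mathcal M_n\le N$.

*Step 3. (Convexification)* If $Q$ is a polyhedron, let $f_n^c=f_n^{\mathcal M_n}$. For any $Q$, let $\tilde f_n$ minimize
$$\|\psi-f_n\|_{p,\mathcal M_n}+\rho_p(N)\,\|\psi\|_{\rm Lip}\tag{9}$$
over the convex functions $\psi$ on $Q$, where $\|\psi\|_{\rm Lip}$ is the Lipschitz constant.

Thus $f_n^c$ is the estimator of Aguilera, Forzani and Morin on a particular grid. A minimizer of (9) exists by the Arzelà–Ascoli theorem. As usual in convex regression (see Mazumder et al., 2015), it can be found from a finite convex program, whose unknowns are the values and subgradients of $\psi$ on the grid. We fix a measurable choice of solution. Neither estimator requires knowledge of $L$.

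**Theorem 8.** *Let $f$ be convex on $Q$. Let $f_n$, $\mathcal M_n$, $f_n^c$ and $\tilde f_n$ be given by Procedure 7, and put $\varepsilon_n=\|f_n-f\|_{\infty,\mathcal M_n}$.*

(a) *If $Q$ is a polyhedron, then $f_n^c\ge f-\varepsilon_n$ and*
$$\|f_n^c-f\|_p\le\varepsilon_n+C\omega(f)\rho_p(N),\qquad1\le p<\infty .$$
*If $f$ is also $L$-Lipschitz, then $\|f_n^c-f\|_p\le\varepsilon_n+CL\rho_p(N)$ for $1\le p\le\infty$.*

(b) *If $Q$ is any convex body and $f$ is $L$-Lipschitz, then*
$$\|\tilde f_n-f\|_p\le C\bigl(\|f_n-f\|_{p,\mathcal M_n}+L\rho_p(N)\bigr),\qquad1\le p\le\infty .$$

*Proof.* Note that $\rho_p(m)\le C\rho_p(N)$. By (8), $|f_n^c-f^{\mathcal M_n}|\le\varepsilon_n$. Since $f\le f^{\mathcal M_n}\le f^{\mathcal G_m}$, part (a) follows from Lemma 6.

For (b), we have $\|\cdot\|_{p,\mathcal P_m}\le C\|\cdot\|_{p,\mathcal M_n}$ because $\#\mathcal P_m\ge cN$. By Theorem 4 and the triangle inequality,
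$$\|\tilde f_n-f\|_p\le C\Bigl(\|\tilde f_n-f_n\|_{p,\mathcal M_n}+\rho_p(N)\|\tilde f_n\|_{\rm Lip}+\|f_n-f\|_{p,\mathcal M_n}+\rho_p(N)L\Bigr).$$
Since $f$ competes in (9), the sum of the first two terms is at most the sum of the last two. ∎

*Remark.* The envelope cannot satisfy (b) for finite $p$. Let $f=0$, and let $f_n$ equal $-1$ at one grid point and $0$ at the others. Then $f_n^c\le-1/2$ on a half-size copy of $Q$, whereas $\|f_n-f\|_{p,\mathcal M_n}=(\#\mathcal M_n)^{-1/p}$.

Theorem 8 is deterministic, so rates of convergence carry over directly.

**Corollary 9.** *Let $r_n>0$, and choose $N=N_n$ with $\rho_p(N_n)=o(r_n)$. Under the respective hypotheses of Theorem 8:*

(a) *If $\varepsilon_n$ is $O(r_n)$ or $o(r_n)$, in probability or almost surely, then so is $\|f_n^c-f\|_p$. The same holds for $\|f_n-f\|_{p,\mathcal M_n}$ and $\|\tilde f_n-f\|_p$.*

(b) *If $p<\infty$ and $\sup_{x\in Q}\mathbb E|f_n(x)-f(x)|^p=O(r_n^p)$, then $\mathbb E\|\tilde f_n-f\|_p^p=O(r_n^p)$.*

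*Proof.* Part (a) is immediate. For (b), the grid does not depend on the data, so $\mathbb E\|f_n-f\|_{p,\mathcal M_n}^p=O(r_n^p)$. ∎

In (b) no uniform convergence of the smoother is required.

To see the gain in the size of the grid, take $p=2$ and $d\ge3$, and ask for a discretization error of order $r$. The bound (2) requires about $r^{-d}$ points. A tensor product grid requires about $r^{-2d/3}$, by Bonito et al. (2026, Theorem 2.2). Theorem 8 requires $O(r^{-d/2})$.

## 4. Optimality results

The term $\varepsilon_n$ in Theorem 8(a) cannot be reduced, since the constants $f=\pm\varepsilon_n$ are both compatible with $f_n=0$. To study the other term we assume exact data, and define the sampling numbers
$$\mathcal E_p(N)=\inf_{\#\mathcal M\le N}\ \inf_\Phi\ \sup_f\|\Phi(f|_{\mathcal M})-f\|_p .$$
Here $\mathcal M\subset Q$, the map $\Phi$ is arbitrary, and $f$ ranges over the convex $1$-Lipschitz functions on $Q$. If two convex $L$-Lipschitz functions $f,g$ agree on $\mathcal M$, every $\Phi$ has worst case error at least $\|f-g\|_p/(2L)$ on that grid.

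### 4.1. The exponents $p\ne d$

**Theorem 10.** *For $1\le p\le\infty$, $p\ne d$, and $N\ge N_0(Q)$,*
$$c\rho_p(N)\le\mathcal E_p(N)\le C\rho_p(N).$$
*If moreover $Q$ is a polyhedron and $p<\infty$, the same holds for the class of convex functions with $\omega(f)\le1$.*

*Proof.* The upper bounds follow from Theorem 8 with $f_n=f$.

For the cube, the lower bounds are in Bonito et al. (2026, Theorem 2.2). We include the standard argument, which works for any $Q$. Take $2N$ disjoint balls in $Q$ of radius $r=cN^{-1/d}$. At least $N$ of them, with centers $x_1,\dots,x_N$, miss $\mathcal M$. The convex functions
$$|x|^2\qquad\text{and}\qquad\max\Bigl\{|x|^2,\ \max_k\bigl(2x_k\cdot x-|x_k|^2+r^2\bigr)\Bigr\}$$
agree outside these balls, and their $L^p$ distance is at least $cr^2$. The functions $|x-x_1|$ and $\max\{|x-x_1|,r\}$ also agree on $\mathcal M$, and their distance is at least $cr^{1+d/p}$. All four functions have Lipschitz constant and oscillation at most $C$. ∎

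### 4.2. The exponent $p=d$

Let $Q=[0,1]^d$. For a finite set $\mathcal M$, let $v(\mathcal M)$ be the supremum of the volumes of the convex bodies in $Q$ whose interiors miss $\mathcal M$. Put
$$\Gamma(N)=N\inf_{\#\mathcal M\le N}v(\mathcal M).$$
Cutting $Q$ into $N+1$ slabs shows that $\Gamma(N)\ge1/2$. Lemma 2 and John's theorem give $\Gamma(N)\le C\log N$ for $N\ge2$.

A single thin empty set need not force a large $L^d$ error. The next lemma builds one convex function that exploits many translates of such a set at once. Its separation of scales resembles the way Knothe's triangular map arises as a limit of optimal transport maps (Carlier et al., 2010).

**Lemma 11.** *Let $B=\prod_j[-a_j,a_j]$ in some orthonormal coordinates, let $a=\min_ja_j>0$, and let $A\subset Q$ be a Borel set. Suppose that $K\ge K_0(d)$ and*
$$\max_ja_j\le Ka,\qquad|A|\ge1/K,\qquad aK^{5d+1}\le1 .$$
*Then there are convex $(\sqrt d+1)$-Lipschitz functions $f\le g$ on $\mathbb R^d$ that agree outside $A+B$ and satisfy $\int(g-f)^d\ge c|B|^2$.*

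*Proof.* We use the coordinates of $B$. Put $\nu_j=\lfloor a_j/a\rfloor\in[1,K]$, and let
$$\|y\|_*=\max_j|y^j|/\nu_j,\qquad B'=\{y:\|y\|_*\le a\}.$$
Then $B'\subset B$ and $|B'|=(2a)^d\prod_j\nu_j\ge2^{-d}|B|$. Let $R_{d+1}=Ka$ and $R_j=K^5R_{j+1}$ for $j\le d$, so that $R_1\le1$.

*Choice of points.* Tile $\mathbb R^d$ by translates of $\prod_{j\le d}[0,R_j]$. The tiles meeting $Q$ have total volume at most $C$. If $K_0$ is large, $A$ therefore has density at least $2^{d+2}/K^2$ in one of them. After a translation, this tile is $\prod_j[0,R_j]$.

Suppose that a set has density at least $\alpha\ge8/K^2$ in $\prod_{l\ge j}[0,R_l]$. Consider the values of the $j$-th coordinate whose slices have density at least $\alpha/2$; for $j=d$, take the set itself. By Fubini's theorem, these values have measure at least $\alpha R_j/2\ge4R_j/K^2$. They therefore include $\nu_j$ values with mutual distances at least $\delta_j=R_j/K^3$.

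Apply this for $j=1$, then for $j=2$ within each chosen slice, and so on. We obtain points $x_I\in A$, indexed by $I=(i_1,\dots,i_d)$ with $1\le i_j\le\nu_j$. The coordinate $x_I^j\in[0,R_j]$ depends only on $i_1,\dots,i_j$, and increases with $i_j$ in steps of at least $\delta_j$.

*Choice of affine functions.* Fix $i_1,\dots,i_{j-1}$, and let $s_1<\dots<s_{\nu_j}$ be the corresponding values of the $j$-th coordinate. Define
$$\lambda_i(s)=\frac1{\nu_j}\sum_{l<i}\Bigl(s-\frac{s_l+s_{l+1}}2\Bigr).$$
Its slope is in $[0,1]$, and $|\lambda_i|\le2R_j$ on $[-R_j,2R_j]$. If $|s-s_i|\le\delta_j/4$ and $i'\ne i$, then
$$\lambda_i(s)-\lambda_{i'}(s)\ge\frac{|s_i-s_{i'}|}{4\nu_j}.\tag{10}$$
Indeed, $\nu_j$ times the left side is the sum of the distances from $s$ to the midpoints $(s_l+s_{l+1})/2$ lying between $s_i$ and $s_{i'}$. The midpoint closest to $s_{i'}$ contributes at least $|s_i-s_{i'}|/2-\delta_j/4$.

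Denote this function by $\lambda_{i_1,\dots,i_{j-1},i}$, and put
$$\ell_I(x)=\sum_j\lambda_{i_1,\dots,i_j}(x^j),\qquad F_I(x)=\ell_I(x)+\tfrac1{10}\|x-x_I\|_* .$$

We claim that $F_J\le\ell_I$ on $x_I+B'$ whenever $J\ne I$. Let $j$ be the first position where $I$ and $J$ differ, and put $\sigma=|x_I^j-x_J^j|/\nu_j$. Then $\sigma\ge KR_{j+1}\ge K^2a$, and so $\|x_I-x_J\|_*=\sigma$. In particular, the boxes $x_I+B'$ are disjoint.

Let $x\in x_I+B'$. Then $|x^l-x_I^l|\le Ka\le\delta_l/4$ for every $l$. In $\ell_I(x)-\ell_J(x)$, the terms before position $j$ cancel. The $j$-th term is at least $\sigma/4$ by (10), and each later term is at least $-4R_{j+1}\ge-4\sigma/K$. Since $\|x-x_J\|_*\le2\sigma$,
$$\ell_I(x)-F_J(x)\ge\frac\sigma4-\frac{4d\sigma}K-\frac\sigma5\ge0$$
for $K\ge80d$. This proves the claim.

*The two functions.* Let
$$f=\max_IF_I,\qquad g=\max\Bigl\{f,\ \max_I\ell_I+\frac a{10}\Bigr\}.$$
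Both are convex and $(\sqrt d+1)$-Lipschitz, and they agree outside the boxes $x_I+B'\subset A+B$. By the claim, $f=F_I$ on $x_I+B'$. Hence $g-f\ge a/20$ on $x_I+\frac12B'$, and
$$\int(g-f)^d\ge\Bigl(\prod_j\nu_j\Bigr)\Bigl(\frac a{20}\Bigr)^d2^{-d}|B'|\ge c|B|^2 .\qquad∎$$

**Theorem 12.** *There is $\gamma=\gamma(d)>0$ such that, for all $N\ge N_1(d)$ and all integers $1\le k\le N^\gamma$,*
$$c\Bigl(\frac{\Gamma(k)}N\Bigr)^{2/d}\le\mathcal E_d(N)\le C\Bigl(\frac{\Gamma(N)}N\Bigr)^{2/d}.$$

*Proof.* For the upper bound, take a nonempty $\mathcal M$ with at most $N$ points and $v(\mathcal M)\le2\Gamma(N)/N$. Let $\Phi$ return any convex $1$-Lipschitz function $g$ that agrees with $f$ on $\mathcal M$. Then $|f-g|\le2\sqrt d$.

Apply Lemma 3 to $f$ and a finite maximum $g'\le g$ of supporting affine functions of $g$ at interior points. By (i), the ellipsoids $T_i$ miss $\mathcal M$, so $|T_i|\le v(\mathcal M)$. By (iii) and (ii),
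$$\int_Q(g'-f)_+^d\le Cv(\mathcal M)^2\sum_i\frac{\tau_i^d}{|T_i|}\le Cv(\mathcal M)^2 .$$
Letting $g'$ tend to $g$, and then exchanging $f$ and $g$, proves the upper bound.

For the lower bound, let $\#\mathcal M\le N$. Divide $Q$ into $q^d$ cubes of side $r=1/q$, where $q=\lceil(2N/k)^{1/d}\rceil$. At least half of them have at most $k$ points of $\mathcal M$ in their interiors. By the definition of $\Gamma$ and John's theorem, each of these cubes contains an ellipsoid that misses $\mathcal M$ and has volume at least $c\Gamma(k)r^d/k$. Since $\Gamma(k)\ge1/2$, its shortest semiaxis is at least $cr/k$.

By Lemma 1, each such ellipsoid contains a simplex of comparable volume with vertices in a fixed lattice of spacing $cr/k$. Up to translation there are at most $Ck^{d^2}$ such simplices, so one of them occurs in at least $ck^{-d^2}q^d$ cubes. By John's theorem again, that simplex contains a translate of $2B$, where $B$ is a centered rectangular box with
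$$|B|\ge c\,\Gamma(k)\,r^d/k\ge c\,\Gamma(k)/N .$$
The half sides of $B$ lie between $cr/k$ and $Cr$.

Let $A=\{x:x+B\subset Q\setminus\mathcal M\}$. This Borel set contains a translate of $B$ in each of those cubes, so $|A|\ge ck^{-d^2-1}$. The first two conditions of Lemma 11 thus hold with $K=Ck^{d^2+1}\ge K_0$. Since $a\le Cr\le C(k/N)^{1/d}$, the third holds when $k\le N^\gamma$, with $\gamma$ small and $N$ large. The lemma gives two convex $C$-Lipschitz functions that agree on $\mathcal M$ and whose distance in $L^d(Q)$ is at least $c|B|^{2/d}$. ∎

Solomon and Weiss (2014, Theorem 1.4) proved that Danzer's problem has a positive answer in $\mathbb R^d$ if and only if, for each $\epsilon>0$, some set of $O(1/\epsilon)$ points meets every rectangular box of volume $\epsilon$ in $[0,1]^d$, of any orientation. By John's theorem, this says exactly that $\Gamma$ is bounded. Theorem 12 therefore gives the following dichotomy.

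**Corollary 13.** *If Danzer's problem has a positive answer in $\mathbb R^d$, then $\mathcal E_d(N)$ has exact order $N^{-2/d}$. If it has a negative answer, then $N^{2/d}\mathcal E_d(N)\to\infty$.*

*Remark.* By Lemma 5, the upper bound in Theorem 12 is also attained by the convex envelope, on a saturated grid of at most $3^dN$ points. Theorem 12 shows as well that the logarithm in $\rho_d$ is sharp if $\Gamma(N)$ has order $\log N$.
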